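# Random Access to Dependency Trees Sampled Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling without replacement (SWOR) draws dependency trees one after another, each in proportion to its weight among the trees not yet drawn. Existing algorithms reach the $k$th draw only by producing $k$ trees, and their memory grows with $k$. In this paper, we show that the earlier draws can be skipped. For any graph on $N$ words with $L$-bit rational edge weights, we compute the $k$th draw, or the step at which a given tree is drawn, in time polynomial in $N$, $L$ and $\log(1/\varepsilon)$, even when $k$ is exponential in $N$. Queries share only a read-only random tape. Their answers always describe one ordering of all the trees, and this entire ordering is within total variation distance $\varepsilon$ of true SWOR. The method applies to every edge-factored family whose partition function can be computed exactly in randomized polynomial time, and we prove that no other family admits such access for all weights. We also show that dependency trees can be streamed with polynomial delay and memory, computationally indistinguishably from SWOR, if and only if one-way functions exist. Our results are asymptotic, and the polynomials have high degree.

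## 1 Introduction

Graph-based dependency parsers define distributions over directed spanning trees, and samples from these distributions are used in learning and approximate decoding. A trained parser puts most of its mass on a few trees, so independent samples contain many duplicates. This led Zmigrod et al. (2021) to study sampling without replacement. They extend the ancestral sampler of Colbourn et al. (1996) to draw $K$ distinct single-root trees in $\mathcal O(KN^3+K^2N)$ time and $\mathcal O(N^2+KN)$ space. Stanojević (2022) lowers the time to $\mathcal O(KN^3)$, using either the trie of Shi et al. (2020) or the stochastic beam search of Kool et al. (2019).

All of these algorithms give up a convenience of independent sampling. An independent sample needs no record of the others, so separate machines can produce samples without communicating. A SWOR draw is defined in terms of all the draws before it, and the algorithms keep a list, a trie or a beam of size $K$. Faster samplers for a single tree (Wilson, 1996; Anari et al., 2021) do not address this dependence. Arithmetic sampling (Vilnis et al., 2023) avoids it, but follows a different distribution and may return duplicates.

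The theoretical literature removes the dependence when all weights are equal. One numbers the structures and applies a random permutation that can be evaluated pointwise (Granboulan and Pornin, 2007; Bellare et al., 2009; see also Carmeli et al., 2020). This is an instance of local access to a huge random object (Goldreich et al., 2010; Biswas et al., 2020). The argument needs the structures to be interchangeable, whereas a weighted graph may give each of its exponentially many trees a different weight. Rounding the weights to polynomially many values leaves an inverse-polynomial bias, which a long run of draws reveals. We know of no earlier random-access algorithm for weighted SWOR over such a space.

In this paper, we prove three results.

1. **Random access (Theorem 3).** For $L$-bit rational weights, any position of a SWOR ordering of all dependency trees can be computed from a shared random tape in time $\mathrm{poly}(N,L,\log(1/\varepsilon))$. So can the position of any tree. The error $\varepsilon$ bounds the total variation distance of the whole ordering.
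2. **A characterization (Theorem 4).** A family of edge-factored structures admits this kind of access, for all positive rational weights, if and only if its partition function can be computed exactly in randomized polynomial time. For self-reducible families, ordinary sampling is equivalent to *approximate* counting (Jerrum et al., 1986). Random access to SWOR is the corresponding task for *exact* counting.
3. **Memory (Theorem 5).** If one-way functions exist, a short key can replace the tape. The memory then no longer grows with the number of draws, and no efficient observer can tell the output from SWOR. Conversely, any such sampler yields a one-way function.

The construction has two main steps. First, we give each tree an independent random label, chosen so that trees with the same rounded weight and the same label are interchangeable up to an exponentially small error (§3). Second, we show how to count and locate the trees that carry each label without visiting them (§4). The problem then reduces to merging polynomially many uniform shuffles (§5).

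Our sampler is not exact, and it does not compete with earlier algorithms for listing a small number of trees. Its advantage lies in the dependence on $k$.

## 2 Distributions over Orderings of Trees

A **graph** $G$ has a root $\rho$, other nodes $1,\dots,N$, and $M$ directed edges. Each edge $e$ has a positive rational weight $w_e$ whose numerator and denominator are below $2^L$. Edges of weight zero are deleted. A **dependency tree** is a spanning tree directed away from $\rho$ with exactly one edge leaving $\rho$. We write $\mathcal D$ for the set of these trees and assume that it is nonempty. The **weight** of a tree and the **partition function** are

$$w(t)=\prod_{e\in t}w_e,\qquad \mathrm Z(w)=\sum_{t\in\mathcal D}w(t).$$

**Theorem 1** (Koo et al., 2007, Proposition 1). *Form the $N\times N$ matrix with off-diagonal entries $-w_{i\to j}$ and diagonal entries $\sum_{i\ne\rho,j}w_{i\to j}$. Replace its first row by $(w_{\rho\to j})_j$. The determinant of the result is $\mathrm Z(w)$.*

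Hence $\mathrm Z$ can be evaluated exactly, in deterministic polynomial time, at any positive rational point. This is the only property of trees that §§3–5 use. Those sections apply to any **family**, by which we mean a rule that assigns to each instance a list of $M\ge1$ edges and a nonempty set $\mathcal D$ of subsets of them. Running times count bit operations, and the input size includes $M$ and $L$.

The **SWOR ordering** is the random bijection $\sigma:\{1,\dots,|\mathcal D|\}\to\mathcal D$ in which $\sigma(k)$ is drawn with probability proportional to $w(t)$ from the trees other than $\sigma(1),\dots,\sigma(k-1)$. It has a classical description (Yellott, 1977; Efraimidis and Spirakis, 2006).

**Lemma 1.** *Give each tree $t$ an independent exponential **clock** of rate $w(t)$. Sorting the trees by increasing clock yields $\sigma$.*

*Proof.* The smallest clock belongs to $t$ with probability $w(t)/\mathrm Z$. By memorylessness, the remaining times on the other clocks are independent exponentials with their original rates. The claim follows by induction. ∎

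A **tape** assigns an independent fair bit to every binary string, and an algorithm may read the bit at any address that it writes down. Each randomized step below has a name and takes its coins from the addresses reserved for that name. Repeating a step therefore reproduces its result. A tape can be simulated by generating bits on demand and storing them.

A family has **random access** if there are algorithms `select(k)` and `rank(t)` with two properties:

- Given the instance, the weights, $\varepsilon\in(0,1)$ and the tape, they are deterministic and run in time polynomial in the input size and $\log(1/\varepsilon)$.
- Over a random tape, their complete tables of answers are within $\varepsilon$ of $(\sigma,\sigma^{-1})$.

Throughout, "within" refers to total variation distance when applied to distributions.

## 3 Interchangeable Classes of Trees

In this section, we rewrite the clocks so that only polynomially many clock distributions occur. Let $q_0$ be a sufficiently large absolute constant, and set

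$$\lambda=\lceil\log_2(1/\varepsilon)\rceil,\qquad d=M+\lambda+3,\qquad q=\max(8d,q_0),$$

$$m_0=q^{50},\qquad \beta_0=\frac1{4d},\qquad \eta=\frac1{2dm_0}.$$

### 3.1 Buckets

Let $a=1+\beta_0\eta/(2M)$ and $\ell_e=\lfloor\log_a w_e\rfloor$. These integers have polynomial magnitude. **Bucket** $b$ consists of the trees with $\sum_{e\in t}\ell_e=b$, so there are polynomially many buckets. A tree in bucket $b$ satisfies

$$a^b\le w(t)\le a^{b+M}\le a^b(1+\beta_0\eta).$$

With $W_b=a^b/(1-\beta_0)$, it follows that

$$\beta(t):=1-\frac{w(t)}{W_b}\in[\beta_0(1-\eta),\,\beta_0].\tag{1}$$

We number the trees of each bucket in the lexicographic order of their edge-indicator vectors. The next lemma uses coefficient extraction in the manner of Barahona and Pulleyblank (1987).

**Lemma 2.** *In polynomial time, we can compute the size of a bucket and convert between a tree and its number. Furthermore, for any interval $I$ of a bucket and any integer $r\ge0$, we can compute $\sum_{t\in I}w(t)^r$ exactly in time polynomial in $r$, $\lambda$ and the input size.*

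*Proof.* Fix a prefix of the indicator vector that requires $v$ edges and forbids some others. Let $s_e$ be $1$ on required edges, $-1$ on forbidden edges, and $0$ elsewhere. A tree has this prefix exactly when $\sum_{e\in t}s_e=v$.

Substitute $w_e^r\,y^{\ell_e}z^{s_e}$ for each weight in $\mathrm Z$. The coefficient of $y^bz^v$ is the sum of $w(t)^r$ over the trees of bucket $b$ with the given prefix. The exponents of $y$ and $z$ have polynomial magnitude, so interpolation at positive integers recovers this coefficient.

Taking $r=0$ gives counts, which let us convert between trees and numbers one bit at a time. An initial segment of a bucket is a disjoint union of at most $M+1$ prefix sets, and an interval is a difference of two initial segments. ∎

### 3.2 Labels

Fix a bucket $b$. Let $\Gamma_j$ be the distribution of a sum of $j$ independent exponentials of rate $W_b$. Define

$$\nu_{b,0}=\Gamma_1,\qquad \nu_{b,j}=(1-\beta_0^{\,j-1})\,\Gamma_1+\beta_0^{\,j-1}\,\Gamma_{j+1}\quad(1\le j\le d).$$

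These distributions are shared by the whole bucket. For a tree $t$ in the bucket, write $\beta=\beta(t)$ and define its **label probabilities**

$$\alpha_j(t)=\frac{(1-\beta)\beta^j}{\beta_0^{\,j-1}}\quad(1\le j\le d),\qquad \alpha_0(t)=1-\sum_{j=1}^d\alpha_j(t).$$

Each is a polynomial in $w(t)$ of degree at most $d+1$.

**Lemma 3.** *For any trees $t,t'$ in bucket $b$ and any $0\le j\le d$,*

$$\alpha_j(t)\ge\frac1q,\qquad \frac{\alpha_j(t)}{\alpha_j(t')}\ge1-\frac1{m_0}.$$

*Furthermore, the mixture $\sum_j\alpha_j(t)\,\nu_{b,j}$ is within $2^{-d}$ of the exponential distribution of rate $w(t)$.*

*Proof.* For $j\ge1$ we have $\alpha_j=\beta_0(1-\beta)(\beta/\beta_0)^j$. By (1), this lies between $\frac34\beta_0(1-d\eta)\ge\frac1{8d}$ and $\frac1{4d}$. Hence $\alpha_0\ge\frac34$.

Between two trees, the ratio of the factors $1-\beta$ is at least $1-\eta$, and the ratio of the factors $\beta^j$ is at least $1-d\eta$. The ratio of the $\alpha_j$ is thus at least $1-2d\eta=1-1/m_0$. Summing over $j\ge1$ gives $|\alpha_0(t)-\alpha_0(t')|\le1/(4m_0)$, which settles $j=0$.

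For the last claim we use thinning, as in Jensen (1953). Take a Poisson process of rate $W_b$ and discard each point independently with probability $\beta$. The first surviving point is exponential of rate $w(t)$. Conditioning on the number of points discarded before it shows that its distribution is

$$\sum_{j\ge0}(1-\beta)\beta^j\,\Gamma_{j+1}.$$

Our mixture has the same coefficients on $\Gamma_2,\dots,\Gamma_{d+1}$ and puts all other mass on $\Gamma_1$. The mass that has moved is $\beta^{d+1}\le2^{-d}$. ∎

We may therefore generate the clock of $t$ by drawing a label $j$ from $\alpha(t)$ and then a time from $\nu_{b,j}$. The trees with bucket $b$ and label $j$ form a **class**. Given the labels, the clocks within a class are independent and identically distributed.

## 4 Sampling the Labels

In this section, we show how to count the members of a class in any initial segment of a bucket. We follow the interval-sum construction of Goldreich et al. (2010), which samples a total and then divides it recursively between two halves. For identically distributed labels, each division is hypergeometric. Our labels are not identically distributed, and their small differences accumulate over exponentially many trees. We need a different way to divide.

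The setting of this section is general. Let $q\ge q_0$ be any integer and $m_0=q^{50}$. There are $m\le2^q$ items and labels $0,\dots,d$, where $1\le d\le q$. Item $i$ independently receives label $j$ with probability $\alpha_j(i)$. We assume the following.

- **(A1)** $\alpha_j(i)\ge1/q$ for all $i,j$.
- **(A2)** $\alpha_j(i)/\alpha_j(i')\ge1-1/m_0$ for all $i,i',j$.
- **(A3)** $\alpha_j(i)=f_j(w_i)$ for given rational polynomials $f_j$ and rational numbers $w_i$. For any interval $I$, the sum $\sum_{i\in I}w_i^r$ can be computed in time polynomial in $r$, $q$ and the input size.

Every bucket satisfies these assumptions by Lemmas 2 and 3. We call a quantity **tiny** if it is $\mathcal O(2^{-3q})$, with an absolute constant.

Let $\xi_i\in\mathbb R^d$ be the $j$th unit vector if item $i$ has label $j\ge1$, and zero if it has label $0$. For an interval $I$, the **count vector** $X_I=\sum_{i\in I}\xi_i$ has mean $\mu_I$ and covariance matrix $C_I$. Both are computable by (A3).

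For a unit vector $v$, with the convention $v_0=0$,

$$1\ge\operatorname{Var}(v\cdot\xi_i)=\sum_{0\le j<j'\le d}\alpha_j(i)\alpha_{j'}(i)(v_j-v_{j'})^2\ge q^{-2}.$$

The last step keeps only the terms with $j=0$. Hence

$$\text{all eigenvalues of }C_I\text{ lie in }\big[\,|I|/q^2,\ |I|\,\big].\tag{2}$$

Let $\varphi_I$ be the Gaussian density with mean $\mu_I$ and covariance $C_I$. Call a vector $x$ **central** for $I$ if $\|x-\mu_I\|\le q^2\sqrt{|I|}$, and **typical** for $I$ if $\|x-\mu_I\|\le q^5\sqrt{|I|}$. Hoeffding's inequality in each coordinate gives

$$\Pr[X_I\text{ is not central}]\le2q\,e^{-2q^2},\tag{3}$$

which is tiny.

### 4.1 Estimating the Probability of a Count Vector

A Gaussian approximation to $X_I$ is too coarse for us, because on short intervals its error is only inverse-polynomial. We instead write the correction factor as the mean of a bounded random variable. The proof uses the classical saddle-point shift (Daniels, 1954). Diakonikolas et al. (2016) give other uses of the Fourier transform of such count vectors.

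**Lemma 4.** *Let $|I|\ge m_0$, let $x\in\mathbb Z^d$ be typical for $I$, and put $\omega=q^7/\sqrt{|I|}$. There is a function $Y:\mathbb R^d\to[\frac12,2]$ such that, for $\theta\sim\mathcal N(0,C_I^{-1})$,*

$$\Pr[X_I=x]=\varphi_I(x)\,\big(\mathbb E\,Y(\theta)+\text{tiny}\big).$$

*Furthermore, $Y=1$ outside the ball $\|\theta\|\le\omega$, and inside it $Y$ can be evaluated to $p$ bits in time polynomial in $p$, $q$ and the input size.*

*Proof.* Write $C=C_I$, $y=x-\mu_I$ and $h=C^{-1}y$. By (2), $\|h\|\le\omega\le q^{-18}$.

*The remainder.* For $z\in\mathbb C^d$ with $\|z\|\le\frac14$, let

$$\kappa_i(z)=\log\Big(1+\sum_{j\ge1}\alpha_j(i)(e^{z_j}-1)\Big)-\sum_{j\ge1}\alpha_j(i)z_j.$$

The sum inside the logarithm has modulus below $\frac12$, so $\kappa_i$ is analytic and $|\kappa_i|\le1$. Its Taylor series begins with $\frac12z^\top\operatorname{Cov}(\xi_i)z$. By Cauchy's estimate along the complex line through $z$, its term of degree $r$ has modulus at most $(4\|z\|)^r$. Define

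$$\Lambda(z)=\sum_{i\in I}\kappa_i(z)-\tfrac12z^\top Cz.$$

For $\|z\|\le2\omega$, summing over $r\ge3$ gives

$$|\Lambda(z)|\le128\,|I|\,(2\omega)^3\le1024\,q^{-4}.\tag{4}$$

Set $Y(\theta)=\operatorname{Re}e^{\Lambda(h+\mathrm i\theta)}$ inside the ball and $Y(\theta)=1$ outside. By (4), $Y\in[\frac12,2]$.

*Inversion.* Since $X_I-x$ is an integer vector,

$$\Pr[X_I=x]=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\mathbb E\big[e^{(h+\mathrm i\theta)\cdot(X_I-x)}\big]\,\mathrm d\theta.\tag{5}$$

*Case $\|\theta\|\le\omega$:* With $z=h+\mathrm i\theta$, the integrand is $\exp(\frac12z^\top Cz-z\cdot y+\Lambda(z))$. Because $Ch=y$, the terms linear in $\theta$ cancel outside $\Lambda$, leaving

$$\exp\big(-\tfrac12y^\top C^{-1}y-\tfrac12\theta^\top C\theta+\Lambda(h+\mathrm i\theta)\big).$$

The real part of this portion of (5) is therefore $\varphi_I(x)\,\mathbb E[Y(\theta)\mathbf 1_{\|\theta\|\le\omega}]$. Each coordinate of the Gaussian $\theta$ has variance at most $q^2/|I|$, so

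$$\Pr[\|\theta\|>\omega/2]\le2q\,e^{-q^{11}/8}.\tag{6}$$

Removing the indicator thus changes the expectation by a tiny amount.

*Case $\|\theta\|>\omega$:* Put $h_0=\theta_0=0$. For each item, let $\tilde\alpha_j\propto\alpha_j(i)e^{h_j}$ be the tilted label probabilities. These are at least $1/(2q)$. Using $1-\cos\theta_j\ge2\theta_j^2/\pi^2$,

$$\Big|\sum_j\tilde\alpha_je^{\mathrm i\theta_j}\Big|^2\le1-2\tilde\alpha_0\sum_{j\ge1}\tilde\alpha_j(1-\cos\theta_j)\le1-\frac{\|\theta\|^2}{\pi^2q^2}.$$

Multiplying over the items, the modulus of the integrand is at most $e^{-q^{12}/20}$ times its value at $\theta=0$. By (4), that value is at most $2\exp(-\frac12y^\top C^{-1}y)$. After division by $\varphi_I(x)$, this portion of (5) has modulus at most $2(2\pi|I|)^{d/2}e^{-q^{12}/20}$. This is tiny because $|I|\le2^q$ and $d\le q$.

*Evaluation.* Truncate the power series of the logarithm in $\kappa_i$ after $p+q+\mathcal O(1)$ terms. Replace $z_j$ and $e^{z_j}$ by rational approximations with $\mathcal O(p+q)$ bits. Each $\kappa_i$ then has error at most $2^{-p-q-3}$, and there are at most $2^q$ items. The approximation is a single polynomial, of polynomial degree and bit length, evaluated at $w_i$. We sum it over $I$ exactly using (A3). ∎

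### 4.2 Dividing a Count Vector

A rejection sampler does not need to know its acceptance probability, since an unbiased estimate in $[0,1]$ serves equally well (see Łatuszyński et al., 2011). We can therefore use Lemma 4 without ever computing $\mathbb E\,Y$.

**Lemma 5.** *Let $I$ be divided into intervals $A$ and $B$ whose sizes are at least $m_0$ and differ by at most one. There is a polynomial-time procedure that, given a count vector $s$ for $I$, always returns count vectors for $A$ and $B$ that sum to $s$. Averaged over $s\sim X_I$, its distance from the distribution of $(X_A,X_B)$ given $X_I=s$ is tiny. Furthermore, $X_I$ itself can be sampled in polynomial time with tiny error.*

*Proof.* If $s$ is not central, or if the procedure below yields no valid pair of count vectors, we divide $s$ greedily. By (3), we may assume in the analysis that $s$ is central.

The function $\psi(g)=\varphi_A(g)\varphi_B(s-g)$ is proportional to the Gaussian density with mean and covariance

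$$\bar g=\mu_A+C_AC_I^{-1}(s-\mu_I),\qquad (C_A^{-1}+C_B^{-1})^{-1}\preceq C_A.$$

We run up to $q^2$ independent trials of the following form.

1. Draw $g$ from this Gaussian and round it to the nearest $x\in\mathbb Z^d$.
2. Reject unless $x$ is typical for $A$ and $s-x$ is typical for $B$.
3. Draw independent estimates $Y_A$ and $Y_B$ from Lemma 4, for $(A,x)$ and $(B,s-x)$.
4. Return $(x,s-x)$ with probability $Y_AY_B\,\psi(x)/(8\psi(g))$.

*Success probability.* By (2), both $\|\bar g-\mu_A\|$ and $\|s-\bar g-\mu_B\|$ are at most $q^4\sqrt{|I|}$. Also $\mathbb E\|g-\bar g\|^2\le d|A|$. By Markov's inequality, step 2 is passed with probability at least $\frac12$.

When it is passed, (2) bounds the gradient of $\log\psi$ by $4q^7/\sqrt{m_0}$ on the unit cube around $x$. Hence $\psi(x)/\psi(g)\in[\frac12,2]$, and the probability in step 4 lies in $[\frac1{64},1]$. The chance that all trials fail is tiny.

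*Distribution.* The density of $g$ cancels the factor $1/\psi(g)$, and each rounding cube has volume one. A trial therefore returns a given $x$ that passes step 2 with probability proportional to

$$\psi(x)\,\mathbb EY_A\,\mathbb EY_B=(1+\text{tiny})\Pr[X_A=x]\Pr[X_B=s-x].$$

Up to tiny error, we obtain the desired distribution conditioned on both vectors being typical. The average cost of that conditioning is at most the probability that $X_A$ or $X_B$ is not typical, which is tiny by (3).

*Precision.* The matrices have condition number $2^{\mathcal O(q)}$. The functions $Y$ (inside its ball) and $\log\psi$ (on the cubes used) are $2^{\mathcal O(q)}$-Lipschitz. With polynomially many random and working bits, we can therefore compute the quantities of a trial to accuracy $2^{-4q}$, except with probability $2^{-4q}$. A decision can then change in only three ways:

- A coordinate of $g$ lies that close to a half-integer. This has probability $\mathcal O(d\,2^{-4q})$, because each coordinate has variance at least one.
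- A vector $\theta$ lies near the boundary of its ball. This is covered by (6).
- The uniform variable in step 4 lies that close to its threshold.

The total over $q^2$ trials is tiny.

To sample $X_I$ itself, use the same trials with $\psi=\varphi_I$, one typicality test and one estimate $Y$. On failure, return the zero vector. ∎

**Theorem 2.** *Under (A1)–(A3), there is an algorithm for which every tape determines a labeling of the $m$ items, and a random tape gives a labeling within $2^{-q}$ of the independent one. Furthermore, the number of items with label $j$ among the first $i$ can be computed in time polynomial in $q$ and the input size.*

*Proof.* If $m<2m_0$, we sample all labels directly. Otherwise, we sample the count vector of all the items. We then use Lemma 5 to halve intervals recursively until they have fewer than $2m_0$ items. Each interval has its own part of the tape.

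At a final interval $I$, we list the items and propose a uniformly random arrangement of the prescribed labels. We accept an arrangement $(j_i)_{i\in I}$ with probability

$$\prod_{i\in I}\frac{\alpha_{j_i}(i)}{\max_{i'\in I}\alpha_{j_i}(i')}\ \ge\ (1-1/m_0)^{2m_0}\ \ge\ \frac1{16},$$

where we used (A2). The denominator depends only on the counts, so an accepted arrangement has the correct conditional distribution. After $q^2$ rejections, we use the sorted arrangement. The error, including that of using finitely many random bits, is tiny.

If every step used its exact conditional distribution, the labels would be independent with the required probabilities. Couple this ideal process with ours from the top down. The probability that they first disagree at a given step is at most that step's error averaged under the ideal process, which is tiny. There are at most $2^{q+1}$ steps, so the total error is $\mathcal O(2^{-2q})\le2^{-q}$.

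A query follows one path of the recursion and adds up the counts to its left. ∎

These counts give the label of an item and its index among the items with that label. Binary search gives the inverse map.

## 5 Random-Access Sampling

In this section, we generate the clocks within each class and merge the classes. The first step is a known idea: it is a wavelet tree (Grossi et al., 2003) over random bits, similar to the shuffle of Granboulan and Pornin (2007).

**Lemma 6.** *For any $m$, $P$ and $\delta>0$, a tape determines integers $U_1,\dots,U_m\in[0,2^P)$ that are jointly within $\delta$ of independent uniform integers. Furthermore, each of the following can be computed in time $\mathrm{poly}(\log m,P,\log(1/\delta))$:*

- *the value $U_i$;*
- *the number of values below a given integer;*
- *the position of $i$ when the items are sorted by $(U_i,i)$;*
- *the item at a given position of that order.*

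*Proof.* For every binary string $v$ of length less than $P$, consider the items whose value begins with $v$, in index order. Generate their next bits by Theorem 2, with two equally likely labels and error at most $\delta2^{-P}$. The errors sum to at most $\delta$.

The counts of Theorem 2 convert an item's index at $v$ into its next bit and its index at the corresponding child, and back. They also give the sizes of both children. Descending from the empty string yields $U_i$. Adding the sizes of the left children that a descent passes over yields the number of smaller values. The sorted position is this number plus the item's index at its leaf. To invert, we descend according to the sizes and then ascend. ∎

We now discretize time. Let

$$u=2M+ML+\lambda+4,\qquad H=2^{2u}+1,\qquad P=3u.$$

Divide $[0,2^u)$ into **cells** of width $2^{-u}$ and let $[2^u,\infty)$ be one more cell. Number the cells $0,\dots,H-1$. For a class $c=(b,j)$, let $F_c(\tau)$ be the mass that $\nu_{b,j}$ gives to the cells numbered below $\tau$. We can compute it to any polynomial number of bits, because the distribution function of $\Gamma_{j+1}$ at time $x/W_b$ is $1-e^{-x}\sum_{i\le j}x^i/i!$.

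Compute deterministically an integer $f_c(\tau)$ at distance at most one from $(2^P-2H)F_c(\tau)$, taking the exact value at $\tau=0$ and $\tau=H$. Define thresholds

$$T_c(\tau)=f_c(\tau)+2\tau.$$

Then $T_c(0)=0$, $T_c(H)=2^P$, and

$$T_c(\tau+1)-T_c(\tau)\ge(2^P-2H)\big(F_c(\tau+1)-F_c(\tau)\big)\ge0.\tag{7}$$

We label each bucket by Theorem 2. We then give the members of each class values by Lemma 6, with $\delta=2^{-d}$. Different buckets and classes use different parts of the tape. A tree of class $c$ with value $U$ is placed in the cell $\tau$ for which $T_c(\tau)\le U<T_c(\tau+1)$.

Finally, we order the trees by cell, then by class, then by sorted position within the class. Let $S_c(\tau)$ be the number of values in class $c$ below $T_c(\tau)$. The two queries are as follows.

```
def rank(t):
    find the bucket of t and its number there       ▷ Lemma 2
    find its class c and its index in c             ▷ Theorem 2
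    find its value U and sorted position p in c     ▷ Lemma 6
    find τ with T_c(τ) ≤ U < T_c(τ+1)               ▷ binary search
    return p + Σ_{c'<c} S_c'(τ+1) + Σ_{c'>c} S_c'(τ)

def select(k):
    find τ with Σ_c S_c(τ) < k ≤ Σ_c S_c(τ+1)       ▷ binary search
    k ← k − Σ_c S_c(τ)
    for each class c, in order:
        if k ≤ S_c(τ+1) − S_c(τ):
            return the tree at sorted position S_c(τ) + k of c
                                    ▷ Lemma 6, Theorem 2, Lemma 2
        k ← k − (S_c(τ+1) − S_c(τ))
```

**Theorem 3.** *For any graph with $L$-bit rational weights, any $\varepsilon\in(0,1)$ and any tape, `select` and `rank` are mutually inverse bijections between $\{1,\dots,|\mathcal D|\}$ and $\mathcal D$. For a random tape, the entire ordering is within $\varepsilon$ of $\sigma$. Furthermore, each query runs in worst-case time $\mathrm{poly}(N,L,\log(1/\varepsilon))$. The same holds, with the input size in place of $N$, for every family whose partition function can be computed exactly in deterministic polynomial time.*

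*Proof.* Every tape determines labels, values and cells, and hence a total order. The procedure `rank` counts the trees up to $t$ in this order, and `select` finds the $k$th. There are polynomially many classes, and the binary searches take $\mathcal O(u)$ steps. The running time follows from Lemma 2, Theorem 2 and Lemma 6.

It remains to bound the error. There are at most $2^M$ trees, and so at most $2^M$ nonempty buckets and $2^M$ nonempty classes. Replacing the labelings by independent ones costs at most $2^{M-q}\le\varepsilon/8$. Replacing the values by independent uniform ones costs at most $2^{M-d}\le\varepsilon/8$.

After these replacements, the cells of different trees are independent. By (7), the cell of a tree in class $(b,j)$ is within $2H2^{-P}$ of the cell of a draw from $\nu_{b,j}$. By Lemma 3, averaging over the label gives the cell of an exponential clock of rate $w(t)$, up to a further $2^{-d}$. Summed over all trees, these errors are at most

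$$2^M(2^{2-u}+2^{-d})\le\varepsilon/4.$$

We can thus couple our cells with those of the clocks in Lemma 1 so that all of them agree with probability at least $1-\varepsilon/2$.

Every clock has its rate in $[2^{-ML},2^{ML}]$. The probability that some two clocks are closer than $2^{-u}$ is at most $2^{2M+ML-u}\le\varepsilon/16$. By Markov's inequality, the probability that some clock reaches $2^u$ is at most $2^{M+ML-u}\le\varepsilon/16$. Outside these events all cells are distinct, and our order is the order of the clocks. Lemma 1 completes the proof. ∎

The error bound covers any number of adaptively chosen queries. By simulating the tape, an ordinary randomized algorithm can answer $Q$ of them in time $Q\cdot\mathrm{poly}(N,L,\log(1/\varepsilon))$, with no cryptographic assumption.

## 6 Equivalence with Exact Counting

In this section, we show that the hypothesis of Theorem 3 is necessary, up to the use of randomness in computing $\mathrm Z$. Even a rough sample of one draw is enough to compute the partition function exactly.

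**Theorem 4.** *For any family, the following are equivalent, each being required for all instances and all positive rational weights.*

1. *The partition function can be computed exactly in bounded-error randomized polynomial time.*
2. *The family has random access.*
3. *Given $k\le|\mathcal D|$ in binary, one can sample within $\frac14$ of $\sigma(k)$ in randomized polynomial time.*

*Proof.* *(1 implies 2.)* The construction of Theorem 3 evaluates $\mathrm Z$ only on inputs of polynomially bounded length. Amplify the counting algorithm so that, with probability at least $1-\varepsilon/2$, one string of coins is correct on all such inputs. Read this string from the tape and apply Theorem 3 with error $\varepsilon/2$, halting any query that exceeds its time bound.

*(2 implies 3.)* Run `select` with $\varepsilon=\frac14$ on a simulated tape.

*(3 implies 1.)* Take integer edge scores $\ell_e$ of polynomial magnitude, let $\ell(t)=\sum_{e\in t}\ell_e$, and use the weights $2^{(2M+5)\ell_e}$. If $\ell(t)>\ell(t')$, then by Lemma 1, $t'$ precedes $t$ with probability at most $2^{-2M-5}$. So $\sigma$ is sorted by decreasing score with probability at least $\frac{31}{32}$. A majority vote over repeated samples then gives the $k$th largest score, for any $k\le|\mathcal D|$, with exponentially small error.

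We first compute $|\mathcal D|$. Using the scores $s_e$ from the proof of Lemma 2, we can test whether at least $k$ structures have a given prefix, provided that $k\le|\mathcal D|$. Start with the empty prefix. Test both of its one-bit extensions at $k=1,2,4,\dots$ until one fails. Every test is permitted, because if both extensions pass at $k$, then $|\mathcal D|\ge2k$. Binary search now gives the exact count of a failing extension. Record this count and continue with the other extension. After $M$ rounds at most one structure remains, and a test at $k=1$ detects it. The counts sum to $|\mathcal D|$.

Knowing $|\mathcal D|$, we can use binary search on $k$ to find $n_v=|\{t:\ell(t)=v\}|$ for every $v$ and any scores of polynomial magnitude.

Now let $w$ be arbitrary positive rational weights. Take a prime $p$ of polynomial magnitude that divides none of their numerators or denominators. By exhaustive search, find a generator $g$ modulo $p$ and scores $0\le\ell_e<p$ with $w_e\equiv g^{\ell_e}$. Then

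$$\mathrm Z(w)\equiv\sum_v n_v\,g^v\pmod p.$$

The product of $\mathrm Z(w)$ and all the denominators is an integer below $2^{M+ML}$. At most $2ML$ primes are excluded, so the first $M+ML$ remaining primes have polynomial magnitude. Their residues determine this integer by the Chinese remainder theorem. ∎

Projective dependency trees, paths in acyclic lattices and planar perfect matchings therefore have random access, by dynamic programming and by Kasteleyn (1967). For general bipartite perfect matchings, sampling the $k$th draw is #P-hard under randomized reductions (Valiant, 1979). This is so even though the first draw can be sampled approximately in polynomial time (Jerrum et al., 2004).

### 6.1 Two Limits

The generic methods of Shi et al. (2020) and Kool et al. (2019) access a distribution only through the probability of the next symbol given a prefix. That interface cannot give Theorem 3.

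**Proposition 1.** *An algorithm that samples within $\frac14$ of $\sigma(k)$ for arbitrary distributions on strings, using only next-symbol probabilities, needs $\Omega(k)$ queries in the worst case.*

*Proof.* Let $n=k-1$ and $z\in\{0,1\}^n$. A string consists of a uniform index $i\le n$, written in binary, followed by one bit. This bit is fair if $z_i=1$. Otherwise it equals $1$ with probability $1/(128n^2)$, and we call that unlikely string light. The number of other strings is $n+\sum_iz_i$.

By Lemma 1 and a union bound, all light strings come last with probability at least $\frac{31}{32}$. In that event, $\sigma(k)$ is light exactly when $z=0$. Each query reveals at most one bit of $z$, and one more query tells whether the output is light. The algorithm thus computes the OR of $n$ bits with error below $\frac13$, which takes $\Omega(n)$ queries. ∎

The running time must also depend on the bit length of the weights themselves, and not only on that of their logarithms. Let $G_r$ have edges $\rho\to1$ and $1\to2$, and $r$ further nodes, each with one edge from node $1$ and one from node $2$. Its $2^r$ dependency trees correspond to the subsets of these $r$ nodes.

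**Proposition 2.** *If the weights are powers of two specified by binary exponents, then sampling within $\frac14$ of $\sigma(k)$ for dependency trees is #P-hard under randomized reductions.*

*Proof.* Given integers $a_1,\dots,a_r$, use them as the scores of the edges leaving node $2$ in $G_r$, and give all other edges score zero. As in the proof of Theorem 4, the sampler yields the $k$th largest subset sum. Binary search then counts the subsets with any given sum, which is #P-hard. ∎

## 7 Sampling with Small Memory

In this section, we remove the tape. A **streaming sampler** receives a weighted graph and a security parameter $\kappa$, and outputs dependency trees one at a time. Each step may toss fresh coins. Its running time, and the size of the state it passes to the next step, are bounded by a fixed polynomial in $\kappa$ and the size of the graph.

The sampler is **indistinguishable from SWOR** if no observer running in time polynomial in $\kappa$ can tell its output from $\sigma(1),\sigma(2),\dots$ with non-negligible advantage. The observer chooses the graph and the number of draws.

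We use two known results. One-way functions imply pseudorandom functions (Goldreich et al., 1986; Håstad et al., 1999). Conversely, one-way functions exist if there are two polynomial-time samplable ensembles that are statistically far apart but computationally indistinguishable (Goldreich, 1990).

**Theorem 5.** *A streaming sampler that is indistinguishable from SWOR exists if and only if one-way functions exist. Furthermore, if they exist, the sampler can be chosen so that it never repeats a tree and computes its $k$th output from the graph, a $\kappa$-bit key and $k$ alone.*

*Proof.* Suppose that one-way functions exist. Apply Theorem 3 with $\varepsilon=2^{-\kappa}$ and replace the tape by a pseudorandom function. The state consists of the key and a counter. No tree repeats, because `select` is a bijection for every tape. An efficient observer causes only polynomially many tape reads, so it cannot detect the replacement.

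Conversely, suppose that such a sampler exists. Run it to exhaustion on $G_r$ with unit weights, where $\sigma$ is a uniform permutation of $n=2^r$ trees. Take $r=\lceil c\log_2\kappa\rceil$. The graph has size polylogarithmic in $\kappa$, so for a large enough constant $c$ the state has $s=o(n)$ bits. Since $n$ is polynomial in $\kappa$, indistinguishability implies that the output is a permutation with probability $1-o(1)$.

Let $A$ be the set of the first $n/2$ outputs, and let $A'$ be the complement of the set of the last $n/2$. Then $A=A'$ with probability $1-o(1)$. Given the state at the midpoint, $A$ and $A'$ are independent. Hence

$$\mathbb E\Big[\max_S\Pr[A=S\mid\text{state}]\Big]\ge\Pr[A=A']=1-o(1).$$

So, with probability $1-o(1)$, the set $A$ belongs to a fixed collection of at most $2^{s+1}$ sets, one for each state. For a uniform permutation, this has probability at most $2^{s+1}/\binom n{n/2}=o(1)$.

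The sampler's output and a uniform permutation are therefore at distance $1-o(1)$. They are computationally indistinguishable, and both can be sampled in polynomial time, the latter up to negligible error. Thus one-way functions exist. ∎

## 8 Conclusion

We showed that a weighted SWOR ordering of dependency trees can be read at any position without producing the earlier draws, in time polynomial in the bit length of the input and in $\log(1/\varepsilon)$. Among edge-factored families, this is possible precisely when the partition function can be computed exactly in randomized polynomial time. If one-way functions exist, machines that share a short key can produce disjoint parts of one pseudorandom SWOR sample without communicating. We did not optimize the polynomial, and a practical version remains to be found.

## References

- N. Anari, N. Hu, A. Saberi, and A. Schild. 2021. Sampling arborescences in parallel. *ITCS*.
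- F. Barahona and W. R. Pulleyblank. 1987. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics*.
- M. Bellare, T. Ristenpart, P. Rogaway, and T. Stegers. 2009. Format-preserving encryption. *Selected Areas in Cryptography*.
- A. S. Biswas, R. Rubinfeld, and A. Yodpinyanee. 2020. Local access to huge random objects through partial sampling. *ITCS*.
- N. Carmeli, S. Zeevi, C. Berkholz, B. Kimelfeld, and N. Schweikardt. 2020. Answering (unions of) conjunctive queries using random access and random-order enumeration. *PODS*.
- C. J. Colbourn, W. J. Myrvold, and E. Neufeld. 1996. Two algorithms for unranking arborescences. *Journal of Algorithms*.
- H. E. Daniels. 1954. Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*.
- I. Diakonikolas, D. M. Kane, and A. Stewart. 2016. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*.
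- P. S. Efraimidis and P. G. Spirakis. 2006. Weighted random sampling with a reservoir. *Information Processing Letters*.
- O. Goldreich. 1990. A note on computational indistinguishability. *Information Processing Letters*.
- O. Goldreich, S. Goldwasser, and S. Micali. 1986. How to construct random functions. *Journal of the ACM*.
- O. Goldreich, S. Goldwasser, and A. Nussboim. 2010. On the implementation of huge random objects. *SIAM Journal on Computing*.
- L. Granboulan and T. Pornin. 2007. Perfect block ciphers with small blocks. *Fast Software Encryption*.
- R. Grossi, A. Gupta, and J. S. Vitter. 2003. High-order entropy-compressed text indexes. *SODA*.
- J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. 1999. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*.
- A. Jensen. 1953. Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift*.
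- M. Jerrum, A. Sinclair, and E. Vigoda. 2004. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*.
- M. Jerrum, L. G. Valiant, and V. V. Vazirani. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*.
- P. W. Kasteleyn. 1967. Graph theory and crystal physics. In *Graph Theory and Theoretical Physics*.
- T. Koo, A. Globerson, X. Carreras, and M. Collins. 2007. Structured prediction models via the matrix-tree theorem. *EMNLP-CoNLL*.
- W. Kool, H. van Hoof, and M. Welling. 2019. Stochastic beams and where to find them: The Gumbel-top-k trick for sampling sequences without replacement. *ICML*.
- K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. 2011. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*.
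- K. Shi, D. Bieber, and C. Sutton. 2020. Incremental sampling without replacement for sequence models. *ICML*.
- M. Stanojević. 2022. Unbiased and efficient sampling of dependency trees. *EMNLP*. arXiv:2205.12621.
- L. G. Valiant. 1979. The complexity of computing the permanent. *Theoretical Computer Science*.
- L. Vilnis, Y. Zemlyanskiy, P. Murray, A. Passos, and S. Sanghai. 2023. Arithmetic sampling: Parallel diverse decoding for large language models. *ICML*.
- D. B. Wilson. 1996. Generating random spanning trees more quickly than the cover time. *STOC*.
- J. I. Yellott. 1977. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*.
- R. Zmigrod, T. Vieira, and R. Cotterell. 2021. Efficient sampling of dependency structures. *EMNLP*. arXiv:2109.06521.
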